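# Laplacian spectral volumes from noisy cryo-EM images: removing the bias at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral volumes describe a flexible molecule by expanding its conformations in eigenfunctions of a graph Laplacian. The convergence theorem of Moscovich, Halevi, Andén and Singer assumes that the estimated eigenvectors are delocalized and independent of the viewing direction, and its limit retains the noise of a single image. We show that their estimator also has a bias that the theorem omits. We then give an estimator that needs neither assumption and lets the user choose the noise level $\tau$ left in the limit. It converges at rate $n^{-1/2}$ when $\tau$ exceeds a threshold $\tau_*$, and at rate $n^{-1/2+(\log(\tau_*/\tau)+o(1))/\log\log n}$ for $0<\tau\le\tau_*$. It recovers the noise-free spectral volumes at rate $n^{-c/\log\log n}$. Minimax lower bounds show that all three rates, the threshold and the constant $\log(\tau_*/\tau)$ cannot be improved in general.

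*Keywords*: cryo-EM, continuous heterogeneity, graph Laplacian, deconvolution, method of moments, minimax rates

## 1 Introduction

Many proteins work by changing shape. Single-particle cryo-EM can observe these changes because it images each copy of a molecule separately. However, each copy is seen once, from one direction, and under heavy noise. Collecting more particles does not improve any individual image, so a theory of reconstruction must hold the noise level fixed as the number of images $n$ grows.

### 1.1 Spectral volumes

Moscovich, Halevi, Andén and Singer [1] estimate low-resolution PCA coordinates for each image, form a graph on these coordinates, and compute its Laplacian eigenvectors $\hat\phi^{(\ell)}\in\mathbb R^n$. A least-squares fit to the images then gives coefficient volumes $\hat\alpha^{(\ell)}_{\rm LS}$. Their Theorem 1 states that

$$\hat\alpha_{\rm LS}^{(\ell)}=\mathbb E\Big[\frac1{\sqrt n}\sum_{s=1}^n\hat\phi^{(\ell)}_s x_s\Big]+O_P(n^{-1/2}),\tag{1}$$

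where $x_s$ are the true volumes. It assumes that $\hat\phi_s^{(\ell)}$ is independent of the imaging operator (their Assumption 1) and that $\sum_s(\hat\phi^{(\ell)}_s)^4\to0$ (their Assumption 2).

Under two further assumptions, they identify the main term as $\mathbb E[\phi^{(\ell)}(\beta(x)+O_P(1))\,x]$. Here $\beta(x)$ is the true coordinate, and the $O_P(1)$ term is the coordinate error of one image. This error persists in their reconstructions as $n\to\infty$.

### 1.2 Related work

Covariance estimation from projections is studied in [2, 3, 4]. RECOVAR [5] combines it with kernel regression and deconvolution of the latent coordinates. Stability and discretization of the conformational distribution are analyzed in [6, 7]. Graph Laplacians converge spectrally on clean data [8], and the bounds for noisy point clouds in [9, 10] depend on the error in the individual points. We know of no earlier result that recovers noise-free spectral volumes at a fixed noise level, or that gives lower bounds for them.

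Several of our tools come from mixture estimation. Moments of a random coefficient are estimated by regression in [11]. Fitting a probability measure to Hermite moment estimates is the denoised method of moments [12], and Hermite expansions yield lower bounds in [13]. Gaussian smoothing is known to turn logarithmic deconvolution rates into polynomial ones [14, 15], and into nearly parametric ones for Poisson mixtures [16]. Common lines were used to compare conformations in [17].

### 1.3 Our contribution

We replace the coordinate error by Gaussian noise of any chosen size $\tau\ge0$, and estimate the resulting spectral volumes without assumptions on empirical eigenvectors. With $k_n=\log n/\log\log n$, the rates are as follows.

| Noise left in the limit | Error |
|---|---|
| $\tau>\tau_*$ | $n^{-1/2}$ |
| $0<\tau\le\tau_*$ | $n^{-1/2}(\tau_*/\tau+o(1))^{k_n}$ |
| $\tau=0$ | $\exp(-\Theta(k_n))$ |

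Thus the coordinate error can be made arbitrarily small at a cost of $n^{o(1)}$ in the rate. It can also be removed entirely, but then no polynomial rate is possible. The obstruction is a complex zero of the degree function that normalizes the Laplacian.

The results cover the PCA coordinates of [1] under the linearity convention adopted there. For coordinates on a common line, they hold for every bounded distribution of volumes.

Section 2 sets up the problem, Section 3 defines the estimator, and Section 4 states the results. All proofs are in Appendix A.

## 2 Problem formulation

### 2.1 Forward model

Put $p=N^3$ and $m=N^2$. We observe i.i.d. pairs $(P_s,y_s)$ with

$$y_s=P_sx_s+\varepsilon_s,\qquad \varepsilon_s\sim\mathcal N(0,\sigma^2I_m),$$

where $x_s$, $P_s$ and $\varepsilon_s$ are independent and $\sigma>0$ is known. The law $\pi$ of $P_s\in\mathbb R^{m\times p}$ is unknown, and we scale so that $\|P_s\|\le1$.

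The law $\nu$ of $x_s$ has compact support $\mathcal M$ in the interior of a known ball $\mathcal K=\{\|x\|\le\rho\}$. Let $\mu$ and $\Sigma$ be its mean and covariance, and let $\mathcal V=\operatorname{range}\Sigma$. We require that covariances be identifiable.

**Assumption A.** If $X$ is symmetric and $PXP^{\rm T}=0$ almost surely, then $X=0$.

In the cryo-EM model of [1], $P$ is given by a rotation $R$ and a contrast transfer function (CTF). With $a=R^{-1}e_1$ and $b=R^{-1}e_2$,

$$(\mathcal F_2Px)(k_1,k_2)={\rm CTF}(k_1,k_2)\,(\mathcal F_3x)(k_1a+k_2b),\tag{2}$$

where $(\mathcal F_3x)(k)=\sum_u x[u]e^{-2\pi i\langle k,u\rangle}$ is a sum over voxels. Proposition 2 verifies Assumption A in this model.

### 2.2 Inverse problem

The coordinates of a volume are $Bx$, for a matrix $B\in\mathbb R^{q\times p}$.

**Assumption B.** An estimate $\hat B=B+O_P(n^{-1/2})$ is available. It may be computed from the same images.

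Fix a bandwidth $h>0$ and a level $\tau\ge0$. Throughout, $Z$ denotes an independent standard normal vector. Let $\omega$ be the law of $Bx+\tau Z$, and define

$$w(t,t')=e^{-\|t-t'\|^2/2h^2},\qquad d(t)=\int w(t,t')\,\omega({\rm d}t'),$$

$$S\phi(t)=\int\frac{w(t,t')\,\phi(t')}{\sqrt{d(t)d(t')}}\,\omega({\rm d}t').$$

The operator $I-S$ is the population version of the symmetric normalized Laplacian in [1]. On $L^2(\omega)$, $S$ is a positive semidefinite contraction with finite trace $\int d^{-1}{\rm d}\omega$ (see the proof of Lemma 3). Let $\lambda_0\ge\lambda_1\ge\cdots$ be its eigenvalues and $\phi^{(\ell)}$ its orthonormal eigenfunctions. When $\lambda_\ell>0$, we extend $\phi^{(\ell)}$ to $\mathbb R^q$ by $\phi^{(\ell)}=\lambda_\ell^{-1}S\phi^{(\ell)}$.

Our targets are the spectral volumes

$$\alpha^{(\ell)}=\mathbb E\big[\phi^{(\ell)}(Bx+\tau Z)\,x\big].\tag{3}$$

For $\tau=0$, they are the population quantities defined by the clean three-dimensional volumes.

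A basis of an eigenspace is determined only up to an orthogonal matrix. We therefore fix an eigenvalue $\lambda>0$, put $\mathcal I=\{\ell:\lambda_\ell=\lambda\}$, and measure the error by

$${\rm err}_\lambda=\min_{O\text{ orthogonal}}\big\|[\hat\alpha^{(\ell)}]_{\ell\in\mathcal I}-[\alpha^{(\ell)}]_{\ell\in\mathcal I}\,O\big\|_{\rm F}.$$

## 3 Methods

The Hermite tensor $H_j(y)=\mathbb E_Z(y+i\sigma Z)^{\otimes j}$ satisfies $\mathbb E[H_j(y_s)\mid P_s,x_s]=(P_sx_s)^{\otimes j}$. Put $J=\lceil\log n\rceil$ and $c_j=e^{-j^{2/3}}/(j!\,\sigma^{2j})$. For a probability measure $\eta$, define

$$\mathcal L(\eta)=\sum_{j=1}^J\frac{c_j}{n}\sum_{s=1}^n\Big\|H_j(y_s)-\int(P_sx)^{\otimes j}\,{\rm d}\eta(x)\Big\|^2,$$

where tensors carry the Frobenius norm. This convex criterion extends the mean and covariance fits of [2] to higher moments. The estimator has three steps.

1. Minimize $\mathcal L$ over probability measures on $\mathcal K$. Let $\tilde\mu$ and $\tilde\Sigma$ be the mean and covariance of a minimizer.
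2. Let $\hat{\mathcal A}$ be the affine space through $\tilde\mu$ spanned by the eigenvectors of $\tilde\Sigma$ with eigenvalue above $n^{-1/4}$. Let $\hat\nu$ minimize $\mathcal L$ over probability measures on $\mathcal K\cap\hat{\mathcal A}$.
3. Define $\hat\omega,\hat d,\hat S,\hat\phi^{(\ell)}$ and $\hat\alpha^{(\ell)}$ as in Section 2.2, with $(\hat\nu,\hat B)$ in place of $(\nu,B)$.

Minimizers exist by weak compactness, and any measurable choice may be used. If $\hat S$ has too few positive eigenvalues, the missing eigenfunctions are set to zero. The same fit $\hat\nu$ serves all choices of $B$, $h$ and $\tau$.

**Remark 1.** In [1], $B$ is downsampling followed by projection on the top $q$ principal components. Lemma 2 gives $\tilde\Sigma=\Sigma+O_P(n^{-1/2})$. If the $q$th principal variance exceeds the next one, the Davis–Kahan theorem therefore gives Assumption B up to an orthogonal change of coordinates. Such changes, and translations, do not affect (3).

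## 4 Theory

Assumptions A and B are in force from Theorem 1 onward. All parameters other than $n$ are fixed.

### 4.1 Warmup: Least squares without projections

The proof of (1) sets $\mathbb E[\hat\phi_s^{(\ell)}P_s^{\rm T}\varepsilon_s]$ to zero, although $\hat\phi^{(\ell)}_s$ is computed from $y_s$. The following example shows that the estimator has to be changed.

**Proposition 1.** Let $N=1$ and $P_s=1$, and let $\nu$ be any boundedly supported law with positive variance. Run the method of [1] with Gaussian weights of any fixed bandwidth. Then Assumptions 1 and 2 of [1] hold, but for some $\ell$ the remainder in (1) does not tend to zero in probability.

### 4.2 Coordinates that can be read from projections

A particular view may never occur in the sample. Its moments can nevertheless be inferred from other views.

**Definition 1.** A matrix $Q$ with $\|Q\|\le1$ is a *regular view* if there is a constant $C$ such that, with probability tending to one,

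$$F(Q)^2\le\frac{Cj^C}{n}\sum_{s=1}^nF(P_s)^2\tag{4}$$

simultaneously for all $1\le j\le J$ and all real polynomials $F$ of degree at most $j$ in the matrix entries.

**Lemma 1.** For every $\pi$, $\pi$-almost every $Q$ is regular.

**Definition 2.** A matrix $L$ is *readable* if there are finitely many regular views $Q_i$ and matrices $A_i$ such that

$$A_iQ_i=L\ \text{ on }\mathcal V\text{ for every }i,\qquad \mathcal V\cap\bigcap_i\ker Q_i=\{0\}.$$

Its threshold $\tau_*(L)$ is the infimum of $\sigma\max_i\|A_i\|$ over all such choices.

In words, each of these views reveals the coordinates in the absence of noise, and together they reveal the volume. The estimator does not need to know them.

**Proposition 2.**

(a) Let $\mathcal G$ be the event that $\mathcal V\cap\ker P\subset\ker L$. If $\mathbb E[1_{\mathcal G}\|Pv\|^2]>0$ for every nonzero $v\in\mathcal V$, then $L$ is readable.

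(b) In the cryo-EM model, suppose $R$ has a positive density and is independent of the CTF. Let $\Gamma$ be a finite nonempty set of nonzero frequencies such that (2) holds, with almost surely nonzero CTF, at $(\gamma,0)$ and $(0,\gamma)$ for $\gamma\in\Gamma$. Let $L_ax$ list the real and imaginary parts of $(\mathcal F_3x)(\gamma a)$ for $\gamma\in\Gamma$. Then Assumption A holds, and for almost every $a\in S^2$ the matrix $L_a$ is readable for every $\nu$.

Section 3.1 of [1] disregards projection ambiguities and treats the low-resolution reconstruction as a linear function of the volume. This is the case $\Pr(\mathcal G)=1$ with $L=B$, where the hypothesis of (a) follows from Assumption A. Part (a) also applies to every $L$ if $P$ is injective on $\mathcal V$ with positive probability. Part (b) holds even though the views containing a given line have probability zero.

### 4.3 Spectral volumes with projections

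We now state the main result.

**Theorem 1 (Spectral volume convergence).** Let $B$ be readable, put $\tau_*=\tau_*(B)$, and let $\lambda$ be any positive eigenvalue of $S$.

(a) If $\tau>\tau_*$, then ${\rm err}_\lambda=O_P(n^{-1/2})$.

(b) If $0<\tau\le\tau_*$, then for every $\tau_0>\tau_*$,

$${\rm err}_\lambda=O_P\big(n^{-1/2}(\tau_0/\tau)^{k_n}\big).$$

The noise-free volumes can be recovered under a weaker, nonlinear condition.

**Theorem 2 (Noise-free spectral volumes).** Suppose that $Bx=F(Lx)$ on $\mathcal M$, where $L$ is readable and $F$ is real-analytic near $L\mathcal M$. For every $\tau\ge0$, including $\tau=0$, and every positive eigenvalue $\lambda$, there is $c>0$ such that ${\rm err}_\lambda=O_P(e^{-ck_n})$.

**Remark 2.** The hypothesis holds when $B$ is readable. In the setting of Proposition 2(b), it holds for *every* $B$, including $B=I$, if $\mathcal M$ is a compact real-analytic manifold without boundary that some $L_a$ embeds. Indeed, embedding is an open condition on $a$, so $L_a$ may be chosen readable. Its inverse on $L_a\mathcal M$ extends analytically through the nearest-point projection. No bound on the rank of $\Sigma$ is needed.

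### 4.4 Convergence of the reconstructed volumes

**Corollary 1.** Under the hypothesis of Theorem 2, let $\tau=0$ and $\lambda_{r-1}>\lambda_r$. Then

$$\sup_{x\in\mathcal M}\Big\|\sum_{\ell<r}\hat\alpha^{(\ell)}\hat\phi^{(\ell)}(\hat Bx)-\sum_{\ell<r}\alpha^{(\ell)}\phi^{(\ell)}(Bx)\Big\|=O_P(e^{-ck_n}).$$

The second sum is the orthogonal projection of $x$ on the first $r$ noise-free eigenfunctions. Hence the map from coordinates to volumes is recovered up to truncation error alone. The coordinate of an individual particle remains uncertain.

### 4.5 Lower bounds

Let $v_1,v_2$ be orthonormal volumes such that $Pv_1\perp Pv_2$ and $Pv_2\ne0$ almost surely. In model (2), one may take an even and an odd volume, whose Fourier transforms are real and imaginary, respectively.

Take $\rho=2$. Let $\nu_g$ be the law of $bv_1+\theta v_2$, where $(b,\theta)$ has density

$$\tfrac12\big(1+\theta g(b)\big)\quad\text{on }[-1,1]\times[-\tfrac12,\tfrac12].$$

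Here $g$ ranges over functions with $|g|\le1$ and $\int g=\int bg=0$. All these laws have the same support, mean and covariance. Their leading PCA coordinate is $B=v_1^{\rm T}$, and its law does not depend on $g$.

Let $\mathcal R_n$ be the supremum of all $\delta$ such that every estimator satisfies $\sup_g\Pr_{\nu_g}({\rm err}_\lambda\ge\delta)\ge1/4$.

**Theorem 3 (Optimality).** In this family, $B$ is readable with $\tau_*=\sigma/\operatorname{ess\,sup}\|Pv_1\|$, and Theorems 1 and 2 hold uniformly in $g$. For every $h>0$ and every positive eigenvalue $\lambda$:

(a) If $\tau>0$, then $\mathcal R_n\ge cn^{-1/2}$ for some $c>0$.

(b) If $0<\tau<\tau_0<\tau_*$, then $\mathcal R_n\ge n^{-1/2}(\tau_0/\tau)^{k_n}$ for infinitely many $n$.

(c) If $\tau=0$, then $\mathcal R_n\ge e^{-Ck_n}$ for some $C$ and all large $n$.

## 5 Conclusion

The noise of individual images does not impose an error floor on spectral volumes. The noise left in the limit can be reduced to any positive level at a nearly parametric rate, and removed at a slower rate that is optimal up to the constant in its exponent.

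Our analysis uses known poses, Gaussian weights and a fixed bandwidth. It does not decide whether the rate at $\tau=\tau_*$ is exactly $n^{-1/2}$. The constants depend on $N$, and the moment fit would be very expensive at experimental resolution. Attaining these rates with a practical algorithm remains open.

## References

[1] A. Moscovich, A. Halevi, J. Andén and A. Singer. Cryo-EM reconstruction of continuous heterogeneity by Laplacian spectral volumes. arXiv:1907.01898.

[2] E. Katsevich, A. Katsevich and A. Singer. Covariance matrix estimation for the cryo-EM heterogeneity problem. arXiv:1309.1737.

[3] J. Andén and A. Singer. Structural variability from noisy tomographic projections. arXiv:1710.09791.

[4] H. Yun, A. Caponera and V. M. Panaretos. Low-dose tomography of random fields and the problem of continuous heterogeneity. arXiv:2507.10220.

[5] M. A. Gilles and A. Singer. Cryo-EM heterogeneity analysis using regularized covariance estimation and kernel regression. *PNAS*, 2025.

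[6] D. Sanchez Espinosa, E. H. Thiede and Y. Yang. Cryo-EM as a stochastic inverse problem. arXiv:2509.05541.

[7] G. Mordant, L. Evans, D. Silva-Sánchez, P. Cossio and R. Lederman. On the discretization of the object space in inverse problems with application to cryo-electron microscopy. arXiv:2609.01688.

[8] U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36, 2008.

[9] X. T. Tong, W. Wang and Y. Wang. Uniform error bound for PCA matrix denoising. arXiv:2306.12690.

[10] D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573.

[11] R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* 20, 1992.

[12] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. arXiv:1807.07237.

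[13] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. arXiv:1105.3039.

[14] F. Han, Z. Miao and Y. Shen. Nonparametric mixture MLEs under Gaussian-smoothed optimal transport distance. arXiv:2112.02421.

[15] T. Kim and B. Sen. Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

[16] K. Lim and F. Han. Smoothed NPMLEs in nonparametric Poisson mixtures and beyond. arXiv:2406.08808.

[17] G. T. Herman and M. Kalinowski. Classification of heterogeneous electron microscopic projections into homogeneous subsets. *Ultramicroscopy* 108, 2008.

[18] R. Pierzchała. On the Bernstein–Walsh–Siciak theorem. *Studia Math.* 212:55–63, 2012.

[19] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.

## Appendix A. Proofs

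We prove three lemmas, then the theorems, and finally the two propositions. Constants $C,c>0$ may change from line to line and do not depend on $n$, $j$ or $k$. Write $\bar x=(1,x)$. Since $\binom jl\sqrt{l!}\le\sqrt{j!}\,j^{(j-l)/2}/(j-l)!$,

$$\sum_{l=0}^j\binom jl z^{j-l}\sqrt{l!}\le\sqrt{j!}\,e^{z\sqrt j}\qquad(z\ge0).\tag{5}$$

**Proof of Lemma 1.** We use the standard leave-one-out bound for leverage scores. Polynomials of degree at most $j$ form a space of dimension at most $D_j=(j+1)^{mp}$. Put $n_j=(j+1)^2D_j$ and draw $P_0,\dots,P_{n_j}$ independently from $\pi$. Call $s$ *dominant* if $F(P_s)^2>\sum_{t\ne s}F(P_t)^2$ for some such polynomial $F$.

Let $\Pi$ be the orthogonal projection onto the space of vectors $(F(P_s))_s$. A dominant index has $\Pi_{ss}>1/2$, and $\operatorname{tr}\Pi\le D_j$. By exchangeability, index $0$ is dominant with probability at most $2/(j+1)^2$. These bounds are summable. Hence, for almost every $Q$, the conditional probability given $P_0=Q$ is at most $1/2$ for all $j\ge j_0(Q)$.

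For $j_0\le j\le J$, split the sample into $K=\lfloor n/n_j\rfloor$ blocks of size $n_j$. For large $n$ we have $K\ge\sqrt n$. By Hoeffding's inequality, except with probability $e^{-K/8}$, at least $K/4$ blocks satisfy $F(Q)^2\le\sum_{s\in\text{block}}F(P_s)^2$ for all $F$. Summing over these blocks gives

$$F(Q)^2\le\frac{8n_j}{n}\sum_sF(P_s)^2.$$

Take a union bound over $j$. Degrees below $j_0$ are covered by degree $j_0$. ∎

**Lemma 2.** The first two moments of both fits in Section 3 are within $O_P(n^{-1/2})$ of those of $\nu$. Moreover, let $L$ be readable, $\hat L=L+O_P(n^{-1/2})$ and $\tau_1>\tau_*(L)$. Put

$$\Delta_j=\Big\|\int(\hat Lx)^{\otimes j}\otimes\bar x\,{\rm d}\hat\nu-\int(Lx)^{\otimes j}\otimes\bar x\,{\rm d}\nu\Big\|.$$

There is $\xi=O_P(1)$ such that, with probability tending to one,

$$\Delta_j\le\min\big\{\xi n^{-1/2}\sqrt{j!}\,\tau_1^j,\ C^{j+1}\big\}\qquad\text{for all }j\ge0.\tag{6}$$

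*Proof.* **Variance.** In one dimension, orthogonality of the Hermite polynomials gives

$$\mathbb EH_l(b+\varepsilon)^2=l!\,\sigma^{2l}\sum_{i=0}^l\binom li\frac{(b/\sigma)^{2i}}{i!}\le l!\,\sigma^{2l}e^{2\sqrt l\,|b|/\sigma}.$$

A multi-index $\kappa$ of degree $j$ occurs in $j!/\kappa!$ tensor entries. Multiplying over pixels and summing over $\kappa$ yields

$$\mathbb E\big[\|H_j(y_s)\|^2\mid P_s\big]\le V_j:=(j+1)^m j!\,\sigma^{2j}e^{2\rho\sqrt j/\sigma}.$$

**The two fits.** For a signed measure $\zeta$, let $\Theta\zeta$ be the array $\big(\int(P_sx)^{\otimes j}{\rm d}\zeta\big)_{s,j}$. Write $\mathcal L(\eta)=|H-\Theta\eta|_n^2$, which defines a weighted Euclidean norm on arrays. Let $\Pi$ be the orthogonal projection onto arrays $(P_s^{\otimes j}T_j)_{s,j}$ with each $T_j$ symmetric. Its rank in degree $j$ is at most $(j+1)^p$.

Given the views, the entries of $H-\Theta\nu$ are centered and independent across $s$. Therefore

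$$\mathbb E|\Pi(H-\Theta\nu)|_n^2\le\frac1n\sum_{j\ge1}c_j(j+1)^pV_j\le\frac Cn.$$

A minimizer $\hat\eta$ of $\mathcal L$ also minimizes $|\Pi H-\Theta\eta|_n$. For every feasible $\eta$, even if the feasible set is random, the triangle inequality gives

$$|\Theta(\hat\eta-\nu)|_n\le|\Theta(\eta-\nu)|_n+2|\Pi(H-\Theta\nu)|_n.\tag{7}$$

For the first fit, take $\eta=\nu$. The quadratic forms in degrees one and two converge to positive definite forms, by the law of large numbers and Assumption A (use $X=vv^{\rm T}$ in degree one). Thus $\tilde\mu$ and $\tilde\Sigma$ have error $O_P(n^{-1/2})$. By the Weyl and Davis–Kahan inequalities, the projections onto $\hat{\mathcal A}$ and $\mathcal A=\mu+\mathcal V$ differ by $O_P(n^{-1/2})$ uniformly on $\mathcal K$.

For the second fit, let $\eta$ be the projection of $\nu$ onto $\hat{\mathcal A}$. It is feasible with probability tending to one, and

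$$|\Theta(\eta-\nu)|_n^2\le O_P(1/n)\sum_jc_j(j\rho^{j-1})^2=O_P(1/n).$$

So (7) gives $|\Theta(\hat\nu-\nu)|_n=O_P(n^{-1/2})$, and the first assertion follows.

Let $Q$ be regular and $\sigma'>\sigma$. Applying (4) to each tensor entry gives

$$\Big\|\int(Qx)^{\otimes j}\,{\rm d}(\hat\nu-\nu)\Big\|\le O_P(n^{-1/2})\sqrt{j!}\,(\sigma')^j\tag{8}$$

uniformly in $j\le J$. The bound also holds for $j>J$, because then $2\rho^j\le2n^{-1/2}(\sqrt e\rho)^j$.

**Passing to coordinates.** Choose $Q_i,A_i$ as in Definition 2, and numbers $A>\max_i\|A_i\|$ and $\sigma'>\sigma$, such that $A\sigma'<\tau_1$. On $\mathcal A$ we have $Lx=A_iQ_ix+a_i$ for suitable vectors $a_i$. Since the $Q_i$ are jointly injective on $\mathcal V$, we also have $\bar x=\sum_i(G_iQ_ix+g_i)$ on $\mathcal A$ for suitable $G_i,g_i$. Hence

$$\Psi_j(x)=\sum_i(A_iQ_ix+a_i)^{\otimes j}\otimes(G_iQ_ix+g_i)$$

equals $(Lx)^{\otimes j}\otimes\bar x$ on $\mathcal A$.

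Both polynomials are $C^{j+1}$-Lipschitz near $\mathcal K$, and $\hat\nu$ is supported within $O_P(n^{-1/2})$ of $\mathcal A$. Including the error in $\hat L$, we obtain

$$\Delta_j\le\Big\|\int\Psi_j\,{\rm d}(\hat\nu-\nu)\Big\|+C^{j+1}O_P(n^{-1/2}).$$

Expand $\Psi_j$ and apply (8) and (5). The first term is at most $O_P(n^{-1/2})\sqrt{(j+1)!}\,(A\sigma')^je^{C\sqrt j}$, uniformly in $j$. This proves the first bound in (6). The second follows from bounded support. ∎

We next show that spectral volumes are stable under errors in smooth averages. Let $\mathcal B\subset\mathbb R^q$ be the closed ball of radius $\rho(\|B\|+1)$. We work on the event $\hat B\mathcal K\subset\mathcal B$, whose probability tends to one.

For $\tau>0$, put $\|g\|_*^2=\mathbb Eg(\tau Z)^2$. For $\tau=0$, choose a bounded complex neighborhood $\Omega$ of $\mathcal B$ on whose closure $\operatorname{Re}d>0$, and put $\|g\|_*=\sup_\Omega|g|$ for holomorphic $g$. In both cases, define

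$$\epsilon=\sup_{\|g\|_*\le1}\big\|\mathbb E_{\hat\nu}[g(\hat Bx+\tau Z)\bar x]-\mathbb E_\nu[g(Bx+\tau Z)\bar x]\big\|.$$

**Lemma 3.** There are constants $c,C$ such that $\epsilon\le c$ implies ${\rm err}_\lambda\le C\epsilon$.

*Proof.* Let $\phi=\phi^{(\ell)}$ with $\ell\in\mathcal I$, and put $f=\phi/\sqrt d$. Suppose first that $\tau>0$.

**Degrees.** Let $\varphi$ be the density of $\tau Z$, and let

$$d_0(t)=\mathbb Ew(t,\tau Z)\propto e^{-\|t\|^2/2(\tau^2+h^2)}.$$

The functions $d,\hat d$ are mixtures of translates of $d_0$ by points of $\mathcal B$. The densities of $\omega,\hat\omega$ are corresponding mixtures of translates of $\varphi$. Thus the ratios $d/d_0$, $\hat d/d_0$, $\omega/\varphi$ and $\hat\omega/\varphi$ lie between $e^{-C(1+\|t\|)}$ and $e^{C(1+\|t\|)}$. In particular, $\omega/d$ and $\hat\omega/\hat d$ have a common integrable majorant.

**Growth of $f$.** Cauchy–Schwarz gives $\int|f|\,{\rm d}\omega<\infty$. The eigenvalue equation

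$$\lambda d(t)f(t)=\int w(t,t')f(t')\,\omega({\rm d}t')\tag{9}$$

then gives $|f|\le C/d$.

Consider the Markov chain with transition law $w(t,t')\omega({\rm d}t')/d(t)$, started at $t_0=t$. Put $\vartheta=\tau^2/(\tau^2+h^2)$. Completing the square represents the chain as

$$t_{j+1}=\vartheta t_j+(1-\vartheta)b_j+\sqrt\vartheta\,hZ_j,$$

with random $b_j\in\mathcal B$ and i.i.d. standard normal $Z_j$. Hence $\|t_j\|\le\vartheta^j\|t\|+C+\|Y_j\|$, where $Y_j$ is centered Gaussian with covariance at most $\tau^2I$.

Since $\tau^2<\tau^2+h^2$, the bound $|f|\le C/d$ shows that $\mathbb E|f(t_j)|$ is finite for all $j$, and is at most $C$ once $\vartheta^j\|t\|\le1$. By (9), $f(t)=\lambda^{-j}\mathbb Ef(t_j)$. Taking the least such $j$ gives

$$|f(t)|\le C(1+\|t\|)^C.$$

**Approximate eigenfunctions.** For $g=1$ and $g=f$, the inequality $w^2\le w$ gives

$$\|w(t,\cdot)g\|_*^2\le d_0(t)\,\mathbb Eg(\vartheta t+\sqrt\vartheta hZ)^2\le Cd_0(t)(1+\|t\|)^C.$$

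Put $\hat u(t)=\int w(t,t')f(t')\hat\omega({\rm d}t')$. By (9) and the definition of $\epsilon$,

$$|\hat d-d|+|\hat u-\lambda df|\le\epsilon\sqrt{d_0}\,e^{C(1+\|t\|)}.$$

The function $\phi'=\hat d^{1/2}f$ satisfies $\hat S\phi'=\hat d^{-1/2}\hat u$. Therefore

$$|\hat S\phi'-\lambda\phi'|+|\phi'-\phi|\le\epsilon\,e^{C(1+\|t\|)}.\tag{10}$$

Since $\hat\omega$ has uniformly Gaussian tails and $\|\hat S\|\le1$,

$$\|(\hat S-\lambda)\phi\|_{L^2(\hat\omega)}\le C\epsilon.\tag{11}$$

If $\tau=0$, then $d$ and $\hat d$ are bounded below on $\mathcal B$. By (9), $f$ and $\phi$ are bounded and holomorphic on $\Omega$. The last calculation, with $d_0=1$ and $t\in\mathcal B$, again gives (10) and (11). The rest of the proof covers both cases.

**The spectral gap.** Write $w(t,t')=\langle\Phi(t),\Phi(t')\rangle$ in the reproducing kernel Hilbert space of $w$. The nonzero eigenvalues of $S$ are those of $\int d^{-1}\Phi\otimes\Phi\,{\rm d}\omega$, and likewise for $\hat S$. The squared Hilbert–Schmidt distance between these two operators is $\iint w^2\,{\rm d}\zeta\,{\rm d}\zeta$, where $\zeta=\hat\omega/\hat d-\omega/d$.

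Along any sequence with $\epsilon\to0$, the moments of $\hat Bx$ under $\hat\nu$ converge to those of $Bx$ under $\nu$. So the laws converge weakly, and $\hat d\to d$ locally uniformly. For $\tau>0$, dominated convergence gives $\zeta\to0$ in total variation. For $\tau=0$, $\zeta\to0$ weakly on $\mathcal B$ with bounded total variation. In both cases the Hilbert–Schmidt distance tends to zero. For small $\epsilon$, the eigenvalues of $\hat S$ indexed by $\mathcal I$ therefore exceed $\lambda/2$, and the rest of its spectrum stays a fixed distance from $\lambda$.

**Conclusion.** By (11), each $\phi^{(\ell)}$, $\ell\in\mathcal I$, is within $C\epsilon$ of $\hat E=\operatorname{span}\{\hat\phi^{(\ell)}:\ell\in\mathcal I\}$ in $L^2(\hat\omega)$. Their Gram matrix in this space is $I+O(\epsilon)$, because their products have finite $\|\cdot\|_*$. Projecting and orthonormalizing gives an orthonormal basis $\tilde\phi^{(\ell)}$ of $\hat E$ with $\|\tilde\phi^{(\ell)}-\phi^{(\ell)}\|_{L^2(\hat\omega)}\le C\epsilon$. Finally,

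$$\big\|\mathbb E_{\hat\nu}[\tilde\phi^{(\ell)}(\hat Bx+\tau Z)x]-\alpha^{(\ell)}\big\|\le C\rho\epsilon+\|\phi^{(\ell)}\|_*\,\epsilon.\qquad∎$$

**Proof of Theorem 1.** Expand $g(\tau z)=\sum_\kappa g_\kappa{\rm He}_\kappa(z)/\sqrt{\kappa!}$ in orthonormal Hermite polynomials. Then $\|g\|_*^2=\sum g_\kappa^2$ and

$$\mathbb Eg(b+\tau Z)=\sum_\kappa\frac{g_\kappa b^\kappa}{\tau^{|\kappa|}\sqrt{\kappa!}}.\tag{12}$$

Apply Lemma 2 with $L=B$ and $\hat L=\hat B$. By Cauchy–Schwarz,

$$\epsilon^2\le\sum_{j\ge0}\frac{\Delta_j^2}{j!\,\tau^{2j}}.$$

For (a), choose $\tau_*<\tau_1<\tau$. By (6), the sum is $O_P(1/n)$.

For (b), choose $\tau_*<\tau_1<\tau_0$ and $\delta>0$ with $(\tau_1/\tau)^{1+\delta}\le\tau_0/\tau$. Put $k=\lceil(1+\delta)k_n\rceil$, so that $k!=n^{1+\delta+o(1)}$. Use the first bound in (6) for $j\le k$ and the second for $j>k$. This gives

$$\epsilon^2\le O_P(1/n)(\tau_1/\tau)^{2k}+C^k/k!=O_P\big(n^{-1}(\tau_0/\tau)^{2k_n}\big).$$

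In both cases Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** By (12), for $\tau>0$ the function $b\mapsto\mathbb Eg(b+\tau Z)$ is entire and bounded by $C\|g\|_*$ on $\Omega$. It therefore suffices to bound $\epsilon$ for $\tau=0$.

We use Pleśniak's uniform version of the Bernstein–Walsh–Siciak theorem [18]. It states that if $U$ is a polynomially convex compact subset of an open set $\Omega'\subset\mathbb C^{q'}$, there are $C,c>0$ with the following property. Every holomorphic $G$ with $|G|\le1$ on $\Omega'$ is within $Ce^{-ck}$, on $U$, of a polynomial $G_k$ of degree at most $k$. Compact subsets of $\mathbb R^{q'}$ are polynomially convex.

Let $L$ have $q'$ rows, and let $\mathbb D\supset L\mathcal K$ be a centered polydisc of large fixed radius $T$. For entire $\Phi$, Cauchy's estimates and Lemma 2 with $\hat L=L$ give

$$\Big\|\int\Phi(Lx)\bar x\,{\rm d}(\hat\nu-\nu)\Big\|\le\sup_{\mathbb D}|\Phi|\sum_j(q'/T)^j\Delta_j=O_P(e^{-k_n})\sup_{\mathbb D}|\Phi|.\tag{13}$$

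Here the terms with $j\le k_n/2$ contribute $O_P(n^{-1/4+o(1)})$. The others are bounded by a geometric series with ratio at most $e^{-2}$.

Extend $F$ holomorphically to a neighborhood $\Omega'$ of $L\mathcal M$ with $F(\Omega')\subset\Omega$. Let $U_1$ and $U$ be the closed real $\delta$- and $2\delta$-neighborhoods of $L\mathcal M$. Choose $\delta$ so small that $U\subset\Omega'$ and $F(U)\subset\mathcal B$. Since $U$ contains a cube, Bernstein's growth inequality gives $|G_k|\le e^{Ck}$ on $\mathbb D$.

Define the cutoff

$$\chi(z)=\Pr\big(z+Z/\sqrt{C_1k}\in U_1\big).$$

Both $1-\chi$ on $L\mathcal M$ and $\chi$ on $\mathbb R^{q'}\setminus U$ are at most $Ce^{-cC_1k}$. Fix $C_1$ large enough to offset the growth of $G_k$. Then $\chi G_k$ is within $Ce^{-ck}$ of $1_U\chi G$ on $L\mathcal K$, and of $G$ on $L\mathcal M$. It also extends to an entire function bounded by $e^{C_2k}$ on $\mathbb D$.

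Take $k=\lfloor k_n/(2C_2)\rfloor$ and let $\nu^\circ=(1_U\chi)(Lx)\,\hat\nu$, so that $0\le\nu^\circ\le\hat\nu$. Applying (13) to $\chi G_k$ gives, uniformly in $G$,

$$\Big\|\int G(Lx)\bar x\,{\rm d}(\nu^\circ-\nu)\Big\|=O_P(e^{-ck_n}).\tag{14}$$

With $G=1$, this shows that $\hat\nu-\nu^\circ$ has mass $O_P(e^{-ck_n})$.

Now expand $\int\|Bx-F(Lx)\|^2{\rm d}\nu^\circ$. By Lemma 2, the term $\int\|Bx\|^2{\rm d}\nu^\circ$ is at most $\int\|Bx\|^2{\rm d}\nu+O_P(n^{-1/2})$. The other two terms are controlled by (14). Since the full integral under $\nu$ is zero,

$$\int\|Bx-F(Lx)\|^2\,{\rm d}\nu^\circ=O_P(e^{-ck_n}).$$

Functions with $\|g\|_*\le1$ are uniformly Lipschitz on $\mathcal B$. We may thus replace $\int g(\hat Bx)\bar x\,{\rm d}\hat\nu$ by $\int g(F(Lx))\bar x\,{\rm d}\nu^\circ$, with uniform error $O_P(e^{-ck_n})$. Applying (14) to $G=g\circ F$ gives $\epsilon=O_P(e^{-ck_n})$, and Lemma 3 finishes the proof. ∎

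**Proof of Corollary 1.** We use the notation of Lemma 3, one eigenvalue at a time. For $\tau=0$, the map $\hat S:L^2(\hat\omega)\to C(\mathcal B)$ has norm at most $C$. Hence the $L^2(\hat\omega)$ norm controls the uniform norm on $\hat E$. Since $(\hat S-\lambda)\tilde\phi\in\hat E$, (10) and (11) give, uniformly on $\mathcal B$,

$$\lambda\tilde\phi=\hat S\tilde\phi+O(\epsilon)=\hat S\phi+O(\epsilon)=\lambda\phi+O(\epsilon).$$

The sum $\sum_{\ell\in\mathcal I}\hat\alpha^{(\ell)}\hat\phi^{(\ell)}$ does not depend on the orthonormal basis of $\hat E$. The claim follows from the bound on $\epsilon$, Assumption B and the Lipschitz continuity of $\phi$. ∎

**Proof of Theorem 3.** Let $M=\operatorname{ess\,sup}\|Pv_1\|$, which is positive by Assumption A. By Lemma 1, there are regular $Q$ with $Qv_1\perp Qv_2\ne0$ and $\|Qv_1\|$ arbitrarily close to $M$. Taking $A=(Qv_1)^{\rm T}/\|Qv_1\|^2$ gives $\tau_*\le\sigma/M$.

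Conversely, apply (4) to $F(P)=\|Pv_1\|^{2j}$ and let $j\to\infty$. Every regular $Q$ then has $\|Qv_1\|\le M$, so $AQv_1=1$ forces $\|A\|\ge1/M$. Thus $\tau_*=\sigma/M$.

The upper bounds depend on $\nu$ only through $\mathcal M,\mu,\Sigma$ and the law of $Bx$. They are therefore uniform in $g$.

**Reduction to testing.** Let $\langle\cdot,\cdot\rangle$ be the inner product for the uniform probability on $[-1,1]$. Fix $\ell\in\mathcal I$, and put $\phi=\phi^{(\ell)}$ and $\psi(b)=\mathbb E\phi(b+\tau Z)$. Under $\nu_g$,

$$v_2^{\rm T}\alpha^{(\ell)}=\langle\psi,g\rangle/12.$$

Under $\nu_0$, every spectral volume is orthogonal to $v_2$. The two targets are thus at least $|\langle\psi,g\rangle|/12$ apart in the distance defining ${\rm err}_\lambda$.

Given $P$, Jensen's inequality bounds the image density under $\nu_0$ below by a constant times the $\mathcal N(0,\sigma^2I)$ density. With $\zeta=\nu_g-\nu_0$, the chi-square divergence for one observation therefore satisfies

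$$\chi^2\le C\,\mathbb E\iint e^{(Px)^{\rm T}Px'/\sigma^2}\,{\rm d}\zeta(x)\,{\rm d}\zeta(x')\le C\sum_{j\ge0}\frac{\langle b^j,g\rangle^2}{j!\,\tau_*^{2j}}.\tag{15}$$

The second inequality uses $Pv_1\perp Pv_2$ to factor the integral. If $\chi^2\le1/(2n)$, the two samples are within $1/2$ in total variation. Le Cam's two-point argument then gives

$$\mathcal R_n\ge|\langle\psi,g\rangle|/24.\tag{16}$$

**A branch point.** Put $s=\tau^2+h^2$. The entire function $d(z)$ is proportional to $\int_{-1}^1e^{-(z-b)^2/2s}{\rm d}b$. For real $y$, $d(isy)$ is a positive multiple of

$$\int_{-1}^1\cos(yb)e^{-b^2/2s}\,{\rm d}b=2e^{-1/(2s)}\frac{\sin y}{y}+O(y^{-2}).$$

This changes sign, so $d$ has a complex zero of odd order. By (9), $G=\phi\sqrt d$ extends to a nonzero entire function. Since $\phi^2d=G^2$, the function $\phi$ has no entire extension.

**Parts (a) and (b).** Let ${\rm Le}_k$ be the Legendre polynomials. They satisfy $|{\rm Le}_k|\le1$ on $[-1,1]$ and $|{\rm Le}_k(z)|\le(2|z|+1)^k$ on $\mathbb C$. We claim that for every $\tau_2>\tau$,

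$$|\langle\psi,{\rm Le}_k\rangle|\ge(2\tau_2)^{-k}/\sqrt{k!}\quad\text{for infinitely many }k.\tag{17}$$

Otherwise, summing the Legendre series gives $|\psi(z)|\le Ce^{|z|^2/2\tau_3^2}$ for any fixed $\tau_3\in(\tau,\tau_2)$. By (12) and Cauchy's estimate at radius $\tau_3\sqrt j$, the $j$th Hermite coefficient of $\phi(\tau\,\cdot)$ is then at most $C(j+1)(\tau/\tau_3)^j$. Also, $\mathbb E|Z|^l\le\sqrt{l!}$ and (5) give $|{\rm He}_j(z)|\le\sqrt{j!}\,e^{|z|\sqrt j}$. The Hermite series would thus extend $\phi$ to an entire function, a contradiction.

For (a), fix $k\ge2$ satisfying (17) and use $g=cn^{-1/2}{\rm Le}_k$ in (15) and (16).

For (b), Rodrigues' formula gives $|\langle b^j,{\rm Le}_k\rangle|\le2^{-k}\binom jk$, which vanishes for $j<k$. Hence

$$\sum_j\frac{\langle b^j,{\rm Le}_k\rangle^2}{j!\,\tau_*^{2j}}\le\frac1{k!\,(2\tau_*)^{2k}}\sum_{i\ge0}\binom{k+i}i\frac1{i!\,\tau_*^{2i}}=\frac{e^{o(k)}}{k!\,(2\tau_*)^{2k}}.$$

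The last step uses $\binom{k+i}i\le(1+t)^{k+i}t^{-i}$ for every $t>0$.

Choose $\tau_1<\tau_*$, $\tau_2>\tau$ and $\delta\in(0,1)$ with $(\tau_1/\tau_2)^{1-\delta}>\tau_0/\tau$. Put

$$k=\lfloor(1-\delta)k_n\rfloor,\qquad g=n^{-1/2}\sqrt{k!}\,(2\tau_1)^k\,{\rm Le}_k.$$

Then $|g|\le n^{-\delta/2+o(1)}$, and (15) is $o(1/n)$. Every large integer $k$ arises for some $n$. By (16) and (17), $\mathcal R_n\ge n^{-1/2}(\tau_1/\tau_2)^k/24$ infinitely often, which proves (b).

**Part (c).** Now $\psi=\phi$. Let $\phi_k$ be its Legendre partial sum of degree less than $k$. Since $\phi$ is analytic near $[-1,1]$, these sums converge uniformly. We claim that $\delta_k=\|\phi-\phi_k\|_{L^2}\ge e^{-Ck}$ for all large $k$. The argument is a case of the classical principle, going back to Ostrowski and Gonchar, that very rapid approximation excludes branching.

If the claim fails, then $\delta_k^{1/k}\to0$ along a subsequence. Consider the entire function $E_k=\phi_k^2d-G^2$. On $[-1,1]$ it equals $(\phi_k^2-\phi^2)d$, so $|\langle E_k,{\rm Le}_j\rangle|\le C\delta_k$.

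For each $T\ge2$, we also have $|E_k|\le C_T^k$ on $|z|\le T$. Taylor expansion and orthogonality give $|\langle E_k,{\rm Le}_j\rangle|\le2C_T^kT^{-j}$. Taking the geometric mean of the two bounds,

$$|\langle E_k,{\rm Le}_j\rangle|\le C(C_T^k\delta_k)^{1/2}T^{-j/2}.$$

Since $T$ is arbitrary, summing the Legendre series shows that $E_k\to0$ locally uniformly along the subsequence.

Take a small disc around an odd-order zero of $d$, containing no other zero of $d$ and with no zero of $G$ on its boundary. In this disc, $\phi_k^2d$ has an odd number of zeros and $G^2$ has an even number. This contradicts Rouché's theorem and proves the claim.

Finally, take $k=\lceil2k_n\rceil$ and $g=\phi-\phi_k$, which is admissible for large $n$. The bound (15) is at most $C^k/k!=o(1/n)$, while $\langle\phi,g\rangle=\delta_k^2$. Now (16) gives (c). ∎

**Proof of Proposition 1.** Assumption 1 of [1] holds because $P_s$ is constant. The estimated coordinates are a common affine function of $y_s$, whose slope converges to a nonzero constant. So the weights are $W_{st}=e^{-\hat a(y_s-y_t)^2}$ with $\hat a\to a>0$. Let $D$ be the degree matrix, and let $\hat\lambda_\ell$ be the decreasing eigenvalues of $S_n=D^{-1/2}WD^{-1/2}$.

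**Delocalization.** Let $\varrho$ be the density of $y$, and put $F(t)=\int_{t-1}^{t+1}\varrho$. Bounded support of $\nu$ gives $\varrho(t)/F(t)\le Ce^{-c|t|}$. With probability tending to one, $D_{ss}\ge cN_s$ for all $s$, where $N_s=\#\{t:|y_t-y_s|\le1\}$. Given $y_s$, the variable $N_s-1$ is binomial, and

$$\mathbb E[N_s^{-1}\mid y_s]\le\frac1{nF(y_s)},\qquad \mathbb E[N_s^{-2}\mid y_s]\le\min\Big\{\frac1{nF(y_s)},\frac2{n^2F(y_s)^2}\Big\}.$$

Thus $\operatorname{tr}S_n=\sum_sD_{ss}^{-1}=O_P(1)$. By dominated convergence, $\sum_sD_{ss}^{-2}\to0$ in probability.

Since $D_{ss}\le n$, $\hat\lambda_\ell$ is at least the corresponding eigenvalue of $W/n$. Replacing $\hat a$ by $a$ changes $W/n$ by $o_P(1)$ in norm. The eigenvalues of the resulting matrix converge to those of the Gaussian integral operator on $L^2(\varrho)$ [19], which are all positive. As $\hat\lambda_\ell(\hat\phi_s^{(\ell)})^2\le(S_n)_{ss}=D_{ss}^{-1}$, Assumption 2 of [1] follows.

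**Failure of (1).** Here $\hat\alpha_{\rm LS}^{(\ell)}=n^{-1/2}\sum_s\hat\phi_s^{(\ell)}y_s$. By Jensen's and Bessel's inequalities, the squares of the main terms in (1) sum to at most $\mathbb Ex^2$. Suppose that all the remainders tend to zero. Then, for every fixed $r$, the component of $(y_s)$ orthogonal to the first $r$ eigenvectors has mean square at least $\sigma^2-o_P(1)$.

Fix $K$ such that $\operatorname{tr}S_n\le K$ with probability at least $3/4$ for large $n$, and work on this event. Let $\delta>0$ and $d(t)=\mathbb Ee^{-a(t-y)^2}$. Choose a continuous, compactly supported $g_0$ with $\mathbb E(g_0(y)-y)^2\le\delta^2$. Translates of a Gaussian span a dense subspace of $C_0(\mathbb R)$, so some finite sum $\sum_i\gamma_ie^{-a(\cdot-t_i)^2}$ is uniformly within $\delta$ of $g_0\sqrt d$. Let $\hat g$ be this sum with $\hat a$ in place of $a$.

Since $\max_s|D_{ss}/n-d(y_s)|\to0$ in probability, the vector $z_s=\hat g(y_s)\sqrt{n/D_{ss}}$ is within $\delta(1+\sqrt K)+o_P(1)$ of $(y_s)$ in root mean square.

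Factor $S_n=TT^*$, where $(Tg)_s=g(y_s)/\sqrt{D_{ss}}$ acts on the reproducing kernel Hilbert space of the weights. Then $z=\sqrt n\,T\hat g$. Its component orthogonal to the first $r$ eigenvectors has mean square at most

$$\hat\lambda_r\|\hat g\|^2\le\frac Kr\Big(\sum_i|\gamma_i|\Big)^2.$$

Taking $\delta$ small and then $r$ large gives a contradiction. ∎

**Proof of Proposition 2.** For (a), choose regular views in $\mathcal G$ one at a time. By the hypothesis and Lemma 1, each can be chosen to reduce the dimension of the common kernel in $\mathcal V$, until that kernel is zero. The inclusion defining $\mathcal G$ provides the matrices $A_i$.

For (b), first suppose that $PXP^{\rm T}=0$ almost surely, and fix $\gamma\in\Gamma$. By (2) and continuity,

$$\sum_{u,u'}X[u,u']\,e^{-2\pi i\gamma(\langle a,u\rangle+\langle b,u'\rangle)}=0$$

for all orthonormal $a,b$. Choose a pair for which the numbers $\langle b,u\rangle-\langle a,u'\rangle$ are distinct, as holds for almost every pair.

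Rotate the pair in its plane by an angle $\theta$, and continue the identity analytically to $\theta=it$. The exponential indexed by $(u,u')$ then has modulus $\exp\big(2\pi\gamma(\langle b,u\rangle-\langle a,u'\rangle)\sinh t\big)$. If $X\ne0$, one nonzero term dominates as $t\to\infty$, which is impossible. This proves Assumption A.

By Lemma 1 and Fubini's theorem, for almost every $a$ and almost every unit $b\perp a$, there is a regular view with axes $(a,b)$ and nonzero CTF at the stated frequencies. Each such view determines $L_ax$ linearly.

If $x$ lies in the kernels of all these views, then $(\mathcal F_3x)(\gamma b)=0$ on the unit circle of $a^\perp$. Unless $a$ is parallel to a difference of voxel positions, $a^\perp$ has an orthonormal basis $b_0,b_1$ for which the numbers $\langle b_1,u\rangle$ are distinct. Substitute $b=b_0\cos\theta+b_1\sin\theta$ and again take $\theta=it$ with $t\to\infty$. The same argument gives $x=0$. By finite dimensionality, finitely many of these views already have trivial common kernel, so $L_a$ is readable for every $\nu$. ∎
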